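# Polynomial Programs Having a Fixed Number of Variables and Fractional Exponents Are Decidable in Polynomial Time for Almost All Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonconvex polynomial programs over a box, with non-strict constraints, in which the variables also appear raised to fractional powers $f_1,\dots,f_s$. The number of variables and the number $s$ are fixed. The coefficients, the degrees (counted in unary), and the numbers of terms and constraints are arbitrary. For data of length at most $L$, we compute in polynomial time an exceptional set of exponent vectors having volume at most $2^{-L}$. For every other vector in $[1/L,1]^s$, any point that satisfies the constraints to polynomially many digits lies within $2^{-L}$ of an exactly feasible point. No constraint qualification is needed, and the number of digits does not depend on the denominators of the exponents. For such exponents, feasibility can therefore be decided exactly, and the true optimal value found to $L$ binary digits, in polynomial time. The remaining vectors in $[1/L,1]^s$ become tractable after a computable change of at most $2^{-L}$. Almost every real exponent vector, given through its digits, is tractable for all data simultaneously.

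**Key words:** Polynomial programs, Signomial programs, Rational exponents, Error bounds, Computational complexity, Global optimization.

## 1. Introduction

This paper concerns the exact solution of problems of the form

$$\mathbf{PP}(f):\quad \text{Minimize}\quad \phi_0(x) \tag{1a}$$

$$\text{subject to}\quad \phi_i(x)\le\beta_i\quad\text{for } i=1,\dots,m, \tag{1b}$$

$$x\in\Omega\equiv\{x\in\mathbb R^n:\ \ell_j\le x_j\le u_j\ \ \forall j\}, \tag{1c}$$

where

$$\phi_i(x)=P_i(x,x^{f_1},\dots,x^{f_s})\quad\text{for } i=0,1,\dots,m. \tag{1d}$$

Here, $f\in(0,1]^s$, powers are taken componentwise, and each $P_i$ is a polynomial in $n(s+1)$ variables. The coefficients, the numbers $\beta_i$, and the bounds $0\le\ell_j<u_j$ are rational. We call these data, without $f$, the *model*. Its *length* is the number of bits needed to write it, with numbers in binary and degrees in unary. An equation is written as two inequalities. A point of $\Omega$ is *$\varepsilon$-feasible* if it violates each constraint (1b) by at most $\varepsilon$. The optimal value is denoted by $\nu$.

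Every program studied by Sherali (1998) has this form, with $f$ listing the distinct fractional parts of its exponents. In applications there are often few of these, and they are measured quantities. An example is the exponent $1.852$ in the head-loss law for water pipes.

A common denominator $q$ of the exponents can be removed by substituting $x_j=y_j^q$. Sherali pointed out the cost of doing so, and extended the Reformulation-Linearization Technique of Sherali and Tuncbilek (1992) to work with the fractional powers directly. His branch-and-bound algorithm converges to a global optimum in the limit. Convergent hierarchies of bounds were later given by Chandrasekaran and Shah (2016) and Dressler and Murray (2022).

Convergence does not tell us when to stop. An $\varepsilon$-feasible point need not be close to a feasible one, its objective value may be far below $\nu$, and the problem may be infeasible (see Bienstock et al., 2023). For integer exponents and fixed $n$, real algebraic geometry resolves this difficulty. Polynomially many digits suffice (Jeronimo et al., 2013), and feasibility is decidable in polynomial time (Collins, 1975). Applied after the substitution $x_j=y_j^q$, however, both bounds become powers of $q$. They are then exponential in the number of digits of the exponents.

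The methods known to us that avoid this growth are restricted to very few terms. For fixed $n$, Bihan et al. (2009) decide in polynomial time whether one $n$-variate polynomial with $n+2$ affinely spanning terms has a positive root. Pébay et al. (2009) optimize such functions with real exponents, at a cost depending on a condition number. Bastani et al. (2011) count the roots of univariate polynomials with four terms and random coefficients. These results need no genericity of the exponents.

In model theory, Jones and Servi (2011) proved that the real field with a generic power function is decidable relative to the exponent. They used the transcendence theorem of Bays et al. (2010), which rests on the theorem of Ax (1971). Their argument supplies no running time or tolerance.

We show that, for fixed $n$ and $s$, the polynomial bounds of the integer case hold for almost all exponents, with any number of terms and constraints. Let the model have length at most $L$, and consider $f\in[1/L,1]^s$.

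1. Outside a set of exponents of volume at most $2^{-L}$, computable in polynomial time, every $2^{-L^c}$-feasible point is within $2^{-L}$ of a feasible point. The constant $c$ depends only on $n$ and $s$ (Theorem 1).
2. Outside such a set, a deterministic polynomial-time algorithm decides feasibility exactly and finds $\nu$ within $2^{-L}$. It recognizes exceptional rational exponents, so it never gives a wrong answer (Theorem 2).
3. When $s=1$, only polynomially many of the fractions with denominator below $2^{L/2}$ are exceptional for the given model. For any $s$, a change of at most $2^{-L}$ in $f$ avoids the exceptional set. For almost every real $f$, all models are solved in polynomial time, given the digits of $f$ (Corollary 1).

The coefficients are never perturbed. They carry the conservation laws and symmetries of a model, and an arbitrarily small change in them can destroy feasibility. Varying $s$ exponents, on the other hand, does not make a degenerate system regular. The proof must therefore identify the degeneracies that persist as $f$ varies. We show that they all come from multiplicative relations of polynomial degree among the powers, and that these relations can be eliminated one at a time.

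Section 2 reformulates the problem and analyzes its degenerate solutions. Section 3 proves the error bound, and Section 4 presents the algorithm. Section 5 gives an example, and Section 6 concludes the paper.

## 2. A logarithmic reformulation and its degenerate solutions

Suppose for now that $\ell>0$. Introduce $N=n(s+1)$ variables $X_{j0}=x_j$ and $X_{jk}=x_j^{f_k}$, and put $w=\log X$, componentwise. The constraints (1b, 1c) define a semialgebraic set $C$ in the variables $X$, which does not depend on $f$. The definitions of the new variables become the linear equations

$$w_{jk}-f_kw_{j0}=0\quad\forall j,\ k\ge1. \tag{2}$$

We are thus led to systems of the form

$$w\in\log C,\qquad B(f)w=0,\qquad B(f)=B_0+\sum_{k=1}^s f_kB_k, \tag{3}$$

where the $B_k$ are integer matrices. We call $B$ a *pencil*. The *height* of a pencil or an integer vector is the largest absolute value of its entries. For $v\in\mathbb Z^N$, write $X^v=\prod_iX_i^{v_i}$.

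### Semialgebraic preliminaries

All ambient dimensions and numbers of rows below are bounded in terms of $n$ and $s$. For $\sigma\ge2$, the notation $\mathrm{poly}(\sigma)$ means $\sigma^c$ for an integer $c$ that depends only on these bounds and may change between occurrences. Norms are Euclidean unless marked otherwise.

A set has *size* at most $\sigma$ if it has a quantifier-free description of length at most $\sigma$, with integer coefficients in binary and degrees in unary. It has *complexity* at most $\sigma$ if this holds with real coefficients, each counted as one symbol. For a function, these terms refer to its graph. A *cell* is a point or, after permuting coordinates, the graph of an analytic semialgebraic map over a connected open set.

We use the following standard consequences of cylindrical algebraic decomposition in fixed dimension (Collins, 1975; Basu et al., 2006).

**(F1)** A set defined from sets of size $\sigma$ using $\mathrm{poly}(\sigma)$ Boolean operations and a bounded number of quantifiers has size $\mathrm{poly}(\sigma)$. Its description is computable in polynomial time.

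**(F2)** A set of size $\sigma$ can be partitioned in polynomial time into $\mathrm{poly}(\sigma)$ cells of size $\mathrm{poly}(\sigma)$, compatibly with given subsets of total size $\sigma$. A rational point of each open cell can also be found.

**(F3)** A subset of $\mathbb R$ of size $\sigma$ has at most $\mathrm{poly}(\sigma)$ boundary points. The nonzero ones have absolute values between $2^{-\mathrm{poly}(\sigma)}$ and $2^{\mathrm{poly}(\sigma)}$.

The bounds on descriptions and on the numbers of cells and points also hold with complexity in place of size.

REMARK 1. Given boundedly many vector-valued one-forms with rational-function coefficients of size $\sigma$, we may require in (F2) that each form have constant rank on the tangent spaces of each cell. To achieve this, subdivide each cell according to the ranks. Subcells of the same dimension keep their tangent spaces, and the others are treated again. The number of rounds is bounded by the dimension.

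Also, if finitely many cells cover a manifold, then one of them contains a nonempty open subset of that manifold, because cells are locally closed.

For $E\subseteq[0,1]^s$ and $\tau>0$, write $E^\tau=(E+[-\tau,\tau]^s)\cap[0,1]^s$.

LEMMA 1.

*(a) Let $h\ge0$ be a continuous function of size $\sigma$ on a compact set $K$. There is $\varepsilon=2^{-\mathrm{poly}(\sigma)}$ such that every $p\in K$ with $h(p)\le\varepsilon$ is within $2^{-\sigma}$ of a zero of $h$.*

*(b) If $E\subseteq[0,1]^s$ has complexity $\sigma$, then $\operatorname{vol}E^\tau\le\operatorname{vol}E+\mathrm{poly}(\sigma)\tau$.*

*(c) If $E\subseteq[0,1]^s$ and $h:E\to[-A,A]$ has complexity $\sigma$, then $\int_E|\partial h/\partial f_k|\le\mathrm{poly}(\sigma)A$ for each $k$.*

*Proof.* For (a), the points of $K$ having no zero of $h$ at distance less than $2^{-\sigma}$ form a compact set. If this set is nonempty, then the minimum of $h$ on it is positive, and (F1) and (F3) bound it from below.

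For (b), thicken $E$ in one coordinate at a time. Each intermediate set has complexity $\mathrm{poly}(\sigma)$, so it meets every line in at most $\mathrm{poly}(\sigma)$ intervals. Each interval grows by at most $2\tau$, and Fubini's theorem applies.

For (c), on a line parallel to the $k$th axis the domain splits into $\mathrm{poly}(\sigma)$ points and intervals, with $h$ differentiable and monotone on each interval. Each interval contributes at most $2A$. Integrate over the lines. □

### Degeneracies that persist as the exponents vary

The next lemma is a version of the theorem of Ax (1971) with a polynomial bound on the resulting relations. The residue argument goes back to Ax. For related uniform and effective statements, see Zilber (2002) and Bombieri et al. (2007). We include a proof because the bound is essential.

LEMMA 2. *Let $Z$ be a set of complexity $\sigma$ whose coordinates include $w,X\in\mathbb R^N$, with $X>0$. Let $\mathcal A\subseteq Z$ be a connected analytic manifold on which $\log X-w$ is constant. Then there are at least*

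$$N-(\dim Z-\dim\mathcal A)$$

*linearly independent vectors $v\in\mathbb Z^N$, of height at most $\mathrm{poly}(\sigma)$, such that $v\cdot w$ is constant on $\mathcal A$.*

*Proof.* By analytic continuation, we may replace $\mathcal A$ by any nonempty connected open subset. Put $\Psi=\log X-w$. Its differential $dX/X-dw$ has rational-function coefficients. By Remark 1, we may assume that $\mathcal A$ lies in a cell $S\subseteq Z$ on which $d\Psi$ has constant rank $r$. Since $\Psi$ is constant on $\mathcal A$, we have $r\le\dim Z-\dim\mathcal A$.

By the constant rank theorem, $\Psi$ locally maps $S$ onto an $r$-dimensional manifold, whose tangent space at $\Psi(p)$ is $d\Psi(T_pS)$. Hence, after shrinking $\mathcal A$, this tangent space is the same subspace $I\subseteq\mathbb R^N$ for all $p\in\mathcal A$. The set $\{p\in S:d\Psi(T_pS)=I\}$ has complexity $\mathrm{poly}(\sigma)$. Shrinking again, we may assume that $\mathcal A$ lies in one cell $S'$ of this set. On $S'$,

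$$\sum_i a_i\frac{dX_i}{X_i}=d(a\cdot w)\quad\forall a\in I^\perp. \tag{4}$$

If $S'$ is a point, the result is trivial. Otherwise, view $S'$ as a graph, and choose a ball in its domain centered at the projection of a point of $\mathcal A$.

Over any segment in this ball, each coordinate is an analytic function of the segment parameter. It satisfies an irreducible polynomial equation with that parameter, of degree at most $D=\mathrm{poly}(\sigma)$. The coordinates therefore generate the function field of a compact Riemann surface. If $k$ is the ambient dimension, each nonconstant $X_i$ has degree at most $D^{k+1}$ on this surface. At every point of the surface, the vector

$$\pi=(\operatorname{ord}X_1,\dots,\operatorname{ord}X_N)$$

is consequently an integer vector of height at most $D^{k+1}$. Taking residues in (4) gives $a\cdot\pi=0$ for all $a\in I^\perp$. Thus $\pi\in I$.

Let $R\subseteq I$ be the span of all these vectors, over all segments. By Cramer's rule, $R^\perp$ has an integer basis of height $\mathrm{poly}(\sigma)$, and this basis has at least $N-r$ members. For each member $v$, the function $X^v$ has no zeros or poles on any of the surfaces. It is therefore constant over every segment, and hence over the ball. It follows that $v\cdot w=\log X^v-v\cdot\Psi$ is constant on $\mathcal A$. □

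Now let $C$ be a nonempty compact subset of the positive orthant, of size $\sigma$, and partition it into cells. Let $\Gamma$ be the closure of

$$\Big\{(X,\lambda):\ X\text{ lies in a cell }S,\ \ \sum_i\lambda_i\xi_i/X_i=0\ \ \forall\xi\in T_XS\Big\}. \tag{5}$$

The condition says that $\lambda$ is normal to $\log S$ at $\log X$. By (F1), $\Gamma$ has size $\mathrm{poly}(\sigma)$. Moreover,

$$\sum_i\lambda_i\frac{dX_i}{X_i}=0\quad\text{along every }C^1\text{ curve in }\Gamma. \tag{6}$$

To see this, refine the cells to a finite stratification satisfying Whitney's condition (a) (Bochnak et al., 1998, Section 9.7). No bound on this refinement is needed. The condition states that a limit of tangent spaces of strata contains the tangent space of the stratum at the limit point. The set (5) formed from the strata is therefore closed, and so it contains $\Gamma$. On a dense open set of parameter values, the $X$-part of a curve stays locally in one stratum, and there (6) holds. Continuity gives it everywhere.

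Let $B$ be a pencil of height at most $\sigma$ whose $t\ge1$ rows are linearly independent over $\mathbb Q(f)$. The failures of transversality in (3) are recorded by the compact set

$$Y=\{(f,X,y):\ f\in[0,1]^s,\ y\in\mathbb R^t,\ \|y\|=1,\ (X,B(f)^Ty)\in\Gamma\}. \tag{7}$$

LEMMA 3. *There is a bound $H=\mathrm{poly}(\sigma)$ with the following property. Suppose that $w,X,y$ are analytic functions of $f$ on a nonempty connected open set $U$, and that*

$$(f,X,y)\in Y,\qquad B(f)w=0,\qquad \log X-w=\kappa$$

*on $U$, for a constant vector $\kappa$. Then $v\cdot w\equiv0$ for some nonzero $v\in\mathbb Z^N$ of height at most $H$.*

*Proof.* We may shrink $U$ freely. By Remark 1, assume that the graph of $(X,y)$ lies in a cell $S$ of $Y$ on which $(df,\ B(f)\,dX/X)$ has constant rank. Along the graph, $df$ has rank $s$. By (6), the form $y^TB(f)\,dX/X$ vanishes on $S$. Hence the constant rank is $s+r$ with $0\le r<t$.

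Define $\Phi=B(f)(\log X-\kappa)$ on $S$. Its differential differs from $B(f)\,dX/X$ by combinations of the $df_k$. Thus $(f,\Phi)$ is locally a submersion onto a manifold of dimension $s+r$. Since $\Phi$ vanishes on the graph, this manifold contains $U\times\{0\}$ once $U$ is small enough. The preimage of $U\times\{0\}$ is an analytic submanifold of codimension $r$ in $S$, on which $f$ is a submersion. Take its component containing the graph, and append the coordinates $w=\log X-\kappa$. This gives a connected analytic manifold $\mathcal A$ with

$$\dim\mathcal A=\dim S-r,\qquad B(f)w=0\ \text{ on }\mathcal A.$$

Suppose that we have $j\ge0$ integer vectors $v_1,\dots,v_j$ such that $v_i\cdot w$ equals a constant $c_i$ on $\mathcal A$. Suppose also that these vectors and the rows of $B(f)$ are together linearly independent over $\mathbb Q(f)$. This holds for $j=0$. Let $Z$ consist of the pairs $(p,w)$ such that $p\in S$, these $t+j$ vectors are independent at the $f$-coordinate of $p$, and

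$$B(f)w=0,\qquad v_i\cdot w=c_i\quad(i=1,\dots,j).$$

Then $Z$ has complexity $\mathrm{poly}(\sigma)$, contains a nonempty open subset of $\mathcal A$, and has dimension at most $\dim S+N-t-j$. Lemma 2 supplies at least $t+j-r\ge j+1$ independent integer vectors of polynomial height whose products with $w$ are constant on $\mathcal A$.

Choose $j+1$ of them, and repeat the argument as long as the chosen vectors and the rows of $B(f)$ are independent. This must fail within $N$ steps. We then have linearly independent $v_1,\dots,v_j$, with $v_i\cdot w=c_i$ on $\mathcal A$, and an identity

$$\sum_i g_i(f)v_i^T=g(f)^TB(f),$$

where $g$ is a vector of polynomials. By Cramer's rule, the $g_i$ may be taken to be integer polynomials with coefficients bounded by $\mathrm{poly}(\sigma)$. They are not all zero, because the rows of $B(f)$ are independent.

Multiplying by $w(f)$ gives $\sum_ig_i(f)c_i=0$ on $U$, and hence identically. Choose a monomial that occurs in some $g_i$, and let $b_i$ be its coefficient in $g_i$. Then $\sum_ib_ic_i=0$. The vector $v=\sum_ib_iv_i$ is nonzero, has polynomial height, and satisfies $v\cdot w\equiv0$. □

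REMARK 2. The last step follows the linear disjointness argument of Bays et al. (2010). We allow an arbitrary $\kappa$ because the condition that $\log X-w$ be constant is then the algebraic differential condition $dX_i=X_i\,dw_i$ for all $i$. This permits the quantitative argument below. Polynomial estimates for algebraic foliations were developed, by other means and for counting points, by Binyamini (2022).

### Degeneracies that do not persist

LEMMA 4. *Let $W$ be a compact set of size $\sigma$ consisting of points $p=(f,w,X,y)$ with $f\in[0,1]^s$, $\|w\|_\infty\le\sigma$, and $X>0$. Suppose that there is no analytic map $f\mapsto(f,w(f),X(f),y(f))\in W$, on a nonempty open subset of $\mathbb R^s$, for which $\log X-w$ is constant. Then there are $\varepsilon=2^{-\mathrm{poly}(\sigma)}$ and a semialgebraic set $E\subseteq[0,1]^s$, computable in time $\mathrm{poly}(\sigma)$, such that $\operatorname{vol}E\le2^{-\sigma}$ and*

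$$p\in W,\quad\|X-e^w\|_\infty\le\varepsilon\quad\Longrightarrow\quad f\in E.$$

*Proof.* We use induction on $\dim W$, the empty set being trivial. Put $\omega_i=dX_i-X_i\,dw_i$, and partition $W$ into cells on which $\omega$ has constant rank.

Let $p$ lie in a cell $S$. The level set of $\log X-w$ through $p$ in $S$ is an analytic manifold whose tangent space is the kernel of $\omega$ in $T_pS$. If $df$ mapped this kernel onto $\mathbb R^s$, the implicit function theorem would give a map of the excluded kind. Hence there are $a\in\mathbb R^s$ and $b\in\mathbb R^N$ such that

$$\|a\|=1,\qquad a\cdot df=b\cdot\omega\ \text{ on }T_pS. \tag{8}$$

Let $\mu(p)$ be the least possible value of $\|b\|_\infty$ in (8). This function has size $\mathrm{poly}(\sigma)$.

Let $W'$ be the set of points of $W$ in every neighborhood of which $\mu$ is unbounded. It is compact and has size $\mathrm{poly}(\sigma)$. If $W$ is partitioned into cells $S'$ on which $\mu$ is continuous, then $W'$ lies in the union of the frontiers $\overline{S'}\setminus S'$. Thus $\dim W'<\dim W$.

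*Points near $W'$.* The induction hypothesis, with a polynomially larger parameter, gives $\varepsilon'$ and $E'$ for $W'$, with $\operatorname{vol}E'\le2^{-\sigma-2}$. By Lemma 1(b), choose $\tau=2^{-\mathrm{poly}(\sigma)}$ such that

$$\operatorname{vol}(E')^\tau\le2^{-\sigma-1},\qquad(1+e^\sigma)\tau\le\varepsilon'/2.$$

If $p\in W$ is within $\tau$ of $W'$ and $\|X-e^w\|_\infty\le\varepsilon'/2$, then the nearby point of $W'$ has residual at most $\varepsilon'$. Hence $f\in(E')^\tau$.

*Points away from $W'$.* Let $K$ be the set of points of $W$ at distance at least $\tau$ from $W'$. Since $K$ is compact and $\mu$ is locally bounded on it, $\mu$ is bounded on $K$. By (F1) and (F3), it is bounded there by some $M=2^{\mathrm{poly}(\sigma)}$.

For $\varepsilon$ to be chosen, let $G$ be a Taylor polynomial of the exponential such that $G$ and $G'$ both differ from it by at most $\varepsilon$ on $[-\sigma,\sigma]$. Degree $O(\sigma+\log(1/\varepsilon))$ suffices. Let $E''$ be the projection onto the $f$-space of

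$$\{p\in K:\ |X_i-G(w_i)|\le2\varepsilon\ \ \forall i\}.$$

This compact set contains every $p\in K$ with $\|X-e^w\|_\infty\le\varepsilon$. For $f\in E''$, let $p(f)$ be its lexicographically least point over $f$. The map $p(\cdot)$ has size $\mathrm{poly}(\sigma+\log(1/\varepsilon))$.

Almost every $f\in E''$ has a neighborhood on which $p(\cdot)$ is analytic and takes values in a single cell $S$. Put $\psi_i=X_i-G(w_i)$, regarded as a function of $f$. Pulling back (8) gives

$$a=\sum_ib_i(\nabla X_i-X_i\nabla w_i)=\sum_ib_i\big[\nabla\psi_i+(G'(w_i)-X_i)\nabla w_i\big].$$

Since $|G'(w_i)-X_i|\le4\varepsilon$, we obtain

$$1\le M\sum_{i,k}\left(\left|\frac{\partial\psi_i}{\partial f_k}\right|+4\varepsilon\left|\frac{\partial w_i}{\partial f_k}\right|\right)\quad\text{almost everywhere on }E''.$$

Now $|\psi_i|\le2\varepsilon$ and $|w_i|\le\sigma$. Integrating and using Lemma 1(c) yields

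$$\operatorname{vol}E''\le M\varepsilon\,\mathrm{poly}(\sigma+\log(1/\varepsilon)).$$

The number $M$ does not depend on $\varepsilon$. Hence a suitable $\varepsilon=2^{-\mathrm{poly}(\sigma)}\le\varepsilon'/2$ makes this volume at most $2^{-\sigma-1}$. Take $E=(E')^\tau\cup E''$. Every set used is computable by (F1) and (F2), and the induction has bounded depth. □

## 3. An error bound independent of the denominators

We first treat the system (3). Starting from an approximate solution, we move to a nearby point that is either an exact solution or nearly degenerate. This step is the variational principle of Ekeland (1974). Lemmas 3 and 4 then show that, for nonexceptional $f$, a nearly degenerate point is close to a multiplicative relation, which lowers the dimension.

LEMMA 5. *Let $C\subseteq[2^{-\sigma},2^\sigma]^N$ be a compact set of size $\sigma$, and let $B$ be a pencil of height at most $\sigma$. There are $\varepsilon=2^{-\mathrm{poly}(\sigma)}$ and a semialgebraic set $E\subseteq[0,1]^s$, computable in time $\mathrm{poly}(\sigma)$ and of volume at most $2^{-\sigma}$, with the following property. If $f\in[0,1]^s\setminus E$, then every $w^0\in\log C$ with $\|B(f)w^0\|\le\varepsilon$ is within $2^{-\sigma}$ of a solution of (3).*

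*Proof.* We use induction on $N$. The cases $N=0$, $C=\emptyset$, and $B\equiv0$ are trivial. On the boxes involved, $\log$ and $\exp$ have Lipschitz constants $2^{O(\sigma)}$, so Lemma 1(a) may be used with distances measured in either $X$ or $w$.

Retain a maximal set of rows of $B$ that is independent over $\mathbb Q(f)$. The kernel is unchanged outside the zero set of a nonzero minor. We include this null set in $E$. Define $\Gamma$ and $Y$ as in Section 2, take $H$ from Lemma 3, and put

$$V=\{v\in\mathbb Z^N:\ 0<\|v\|_\infty\le H\}.$$

This set has at most $\mathrm{poly}(\sigma)$ members.

*Step I: Points near a relation.* Fix $v\in V$. After reordering coordinates, assume that $v_N\ne0$. Let $T$ be the matrix with columns $v_N\mathbf e_i-v_i\mathbf e_N$ for $i<N$, where the $\mathbf e_i$ are the unit vectors. Its image is $v^\perp$. The set

$$C_v=\{X'>0:\ T\log X'\in\log C\}$$

is compact and lies in $[2^{-\sigma},2^\sigma]^{N-1}$. It has size $\mathrm{poly}(\sigma)$, because it is obtained by a monomial substitution of polynomial degree.

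Apply the induction hypothesis to $C_v$ and the pencil $BT$, with a polynomially larger parameter. We obtain $\varepsilon_v$ and $E_v$, with $\operatorname{vol}E_v\le2^{-\sigma-1}/|V|$. We can also arrange that, whenever $f\notin E_v$, $w'\in\log C_v$, and $\|B(f)Tw'\|\le\varepsilon_v$, the point $Tw'$ is within $2^{-\sigma-2}$ of a solution of (3).

Next apply Lemma 1(a) to $|X^v-1|$ on $C$. Given any distance $2^{-\mathrm{poly}(\sigma)}$, there is a threshold of the same form such that each $w\in\log C$ with $|v\cdot w|$ below the threshold is within that distance of $T\log C_v$. Take the distance to be at most $2^{-\sigma-2}$, and small enough that $B(f)w$ changes by at most $\varepsilon_v/2$.

Hence there is one $\tau=2^{-\mathrm{poly}(\sigma)}$ such that, for all $v\in V$, $f\notin E_v$, and $w\in\log C$,

$$|v\cdot w|\le\tau,\ \ \|B(f)w\|\le\tau\ \ \Longrightarrow\ \ w\text{ is within }2^{-\sigma-1}\text{ of a solution of (3).} \tag{9}$$

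*Step II: Degenerate points away from all relations.* Let $K$ be the compact set of points $(f,w,X,y)$ satisfying

$$f\in[0,1]^s,\quad X\in C,\quad\|y\|=1,\quad\|w\|_\infty\le\sigma,\quad|v\cdot w|\ge\tau\ \ \forall v\in V.$$

Here $w$ and $X$ are independent coordinates, so $K$ is semialgebraic, of size $\mathrm{poly}(\sigma)$. Let $W$ be the zero set in $K$ of

$$h=\|B(f)w\|+\operatorname{dist}\big((X,B(f)^Ty),\Gamma\big).$$

By Lemma 3, the set $W$ satisfies the hypothesis of Lemma 4. That lemma, with a polynomially larger parameter, gives $\varepsilon_0$ and $E_0$ with $\operatorname{vol}E_0\le2^{-\sigma-2}$. Choose $\tau_0=2^{-\mathrm{poly}(\sigma)}$ such that

$$\operatorname{vol}E_0^{\tau_0}\le2^{-\sigma-1},\qquad(1+e^\sigma)\tau_0\le\varepsilon_0.$$

By Lemma 1(a), choose $\rho=2^{-\mathrm{poly}(\sigma)}\le\min\{\tau,2^{-\sigma-1}\}$ such that every point of $K$ with $h\le2\rho$ is within $\tau_0$ of a point of $W$. If the first point satisfies $X=e^w$, then the second has residual $\|X-e^w\|_\infty\le\varepsilon_0$. Therefore

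$$(f,w,e^w,y)\in K,\quad h(f,w,e^w,y)\le2\rho\quad\Longrightarrow\quad f\in E_0^{\tau_0}. \tag{10}$$

Complete $E$ by adding $E_0^{\tau_0}$ and all the sets $E_v$, and put $\varepsilon=\rho^2$. Then $\operatorname{vol}E\le2^{-\sigma}$.

*Step III: Correction of an approximate solution.* Let $f\notin E$ and $w^0$ be as stated. Let $w^1$ minimize

$$\|B(f)w\|+\rho\|w-w^0\|$$

over the compact set $\log C$. Comparison with $w^0$ gives $\|B(f)w^1\|\le\rho^2$ and $\|w^1-w^0\|\le\rho$. If $B(f)w^1=0$, we are done. If $|v\cdot w^1|\le\tau$ for some $v\in V$, we are done by (9).

Otherwise, put $y=B(f)w^1/\|B(f)w^1\|$, and let $S$ be the cell containing $e^{w^1}$. Minimality along curves in $\log S$ gives

$$|y^TB(f)\xi|\le\rho\|\xi\|\quad\forall\xi\in T_{w^1}(\log S).$$

Thus $B(f)^Ty$ is within $\rho$ of a vector normal to $\log S$ at $w^1$. The point $(f,w^1,e^{w^1},y)$ belongs to $K$ and has $h\le\rho^2+\rho\le2\rho$. By (10), $f\in E$, a contradiction. □

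We can now return to the original problem, including its zero lower bounds.

THEOREM 1 (Error bound). *Fix $n$ and $s$. There is a constant $c$ with the following property. Given $L\ge2$ and a model of length at most $L$, one can compute in time $\mathrm{poly}(L)$ a semialgebraic set $E\subseteq[0,1]^s$ of volume at most $2^{-L}$ such that, for every real $f\in[1/L,1]^s\setminus E$, each $2^{-L^c}$-feasible point of PP$(f)$ is within $2^{-L}$ of a feasible point.*

*Proof. Case (i): All lower bounds are positive.* Let $K$ be the box

$$\ell_j\le X_{j0}\le u_j,\qquad 2^{-L}\le X_{jk}\le2^L\quad(k\ge1).$$

Let $C$ be the zero set in $K$ of $h(X)=\max\{0,\ P_i(X)-\beta_i:1\le i\le m\}$, and let $B$ be the pencil (2). The solutions of (3) correspond exactly to the feasible points of PP$(f)$.

An $\varepsilon$-feasible point gives $X\in K$ with $h(X)\le\varepsilon$ and $B(f)\log X=0$. Apply Lemma 5 with a parameter $\sigma=\mathrm{poly}(L)$ so large that a change of $2^{-\sigma}$ in $w$ changes $x$ by at most $2^{-L-1}$. By Lemma 1(a), a suitable $\varepsilon=2^{-\mathrm{poly}(L)}$ ensures that $X$ is within $2^{-L-1}$ of a point $X^0\in C$ for which $\log X^0$ meets the tolerance of Lemma 5. The assertion follows. If there are no variables, Lemma 1(a) alone suffices.

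*Case (ii): Some lower bounds are zero.* We construct integers $\sigma_0<\dots<\sigma_{n+1}$, each at most $\mathrm{poly}(L)$, starting with $\sigma_0=L+2n+2$.

Given $\sigma_r$, consider each subset $J\subseteq\{j:\ell_j=0\}$. Form a model by setting $x_j=0$ for $j\in J$ and raising the other zero lower bounds to $2^{-\sigma_r}$. Its feasible points are feasible for PP$(f)$. Case (i) gives this model an exceptional set of volume at most $2^{-\sigma_r}$ and a tolerance $\varepsilon_r=2^{-\mathrm{poly}(L)}$ that guarantees distance at most $2^{-\sigma_r}$. We use the same $\varepsilon_r$ for all $J$.

Choose $\sigma_{r+1}>\sigma_r$ so that setting coordinates smaller than $2^{-\sigma_{r+1}}$ to zero changes each $\phi_i$ by at most $\varepsilon_r/2$. A polynomial choice is possible. Indeed, such a coordinate satisfies $x_j^{f_k}\le2^{-\sigma_{r+1}/L}$, and each $P_i$ has Lipschitz constant at most $2^{\mathrm{poly}(L)}$ on $[0,2^L]^N$.

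Let $E$ be the union of the exceptional sets for $r=0,\dots,n$ and all $J$. Its volume is at most $(n+1)2^n2^{-\sigma_0}\le2^{-L}$. Put $\varepsilon=\min_r\varepsilon_r/2$.

Suppose that $f\notin E$ and that $x$ is $\varepsilon$-feasible. One of the $n+1$ intervals $[2^{-\sigma_{r+1}},2^{-\sigma_r})$ contains no coordinate of $x$. For this $r$, let $J=\{j:x_j<2^{-\sigma_{r+1}}\}$. Positive lower bounds are at least $2^{-L}$, so $\ell_j=0$ for $j\in J$. Setting these coordinates to zero gives an $\varepsilon_r$-feasible point of the corresponding model. Hence the distance from $x$ to a feasible point is at most $n2^{-\sigma_{r+1}}+2^{-\sigma_r}\le2^{-L}$. □

REMARK 3. Theorem 1 does not depend on how the approximate point was found. In particular, it applies to the points produced by the branch-and-bound algorithm of Sherali (1998).

## 4. An exact algorithm

Sherali's method begins by constructing an approximating polynomial program with integer exponents. By Theorem 1, one sufficiently accurate program of this kind decides PP$(f)$ for nonexceptional $f$. The construction is routine. Let the model have length at most $L$, let $f\in[1/L,1]^s$, and let $0<\zeta<1$.

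For an integer $R\ge L$, let $G$ be a Taylor polynomial of degree $O(R)$ with $|G(z)-e^z|\le2^{-R}$ on $[-R,R]$. Let $\tilde f_k$ be $f_k$ rounded to $4R$ binary digits. Call $(x,z)\in\Omega\times[-R,R]^n$ *admissible* if

$$|x_j-G(z_j)|\le2^{1-R}\quad\forall j.$$

Every $x\in\Omega$ belongs to an admissible pair, with $z_j=\max\{\log x_j,-R\}$. Conversely, an admissible pair satisfies $|x_j-e^{z_j}|\le2^{2-R}$. Since

$$|a^{f_k}-b^{f_k}|\le|a-b|^{f_k}\quad\text{for }a,b\ge0, \tag{11}$$

it follows that

$$|x_j^{f_k}-G(\tilde f_kz_j)|\le2^{(2-R)/L}+2^{1-R}.$$

Let $\tilde\phi_i(x,z)$ be obtained from $\phi_i$ by replacing each $x_j^{f_k}$ with $G(\tilde f_kz_j)$. For a suitable $R=\mathrm{poly}(L+\log(1/\zeta))$, we have

$$|\tilde\phi_i(x,z)-\phi_i(x)|\le\zeta\quad\text{for all }i\text{ and all admissible }(x,z). \tag{12}$$

The approximating program, in $2n$ variables, is

$$\mathbf{PPR}:\quad\text{Minimize}\ \{\tilde\phi_0(x,z):\ (x,z)\text{ admissible},\ \ \tilde\phi_i(x,z)\le\beta_i+\zeta\ \ \forall i\ge1\}.$$

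### Algorithmic statement

*Step 0: Initialization.* Using (11), choose $L'=\mathrm{poly}(L)\ge L$ such that, for all $f\in[1/L,1]^s$, a move of length at most $2^{-L'}$ within $\Omega$ changes $\phi_0$ by at most $2^{-L-1}$. Apply Theorem 1 with $L'$ to the given model $\mathcal M$. Denote the resulting set by $E(\mathcal M,L)$ and the tolerance by $\varepsilon$. Put $\zeta=\min\{\varepsilon/2,2^{-L-2}\}$.

*Step 1: Screening step.* If $f\in E(\mathcal M,L)$, report that $f$ is exceptional and stop.

*Step 2: Reformulation step.* Construct PPR.

*Step 3: Solution step.* Solve PPR by cylindrical algebraic decomposition. If it is infeasible, report that PP$(f)$ is infeasible. Otherwise, report that PP$(f)$ is feasible, and return the optimal value $\hat\nu$ of PPR and the $x$-part $\hat x$ of an optimal solution, as algebraic numbers.

THEOREM 2 (Exactness and complexity). *Fix $n$ and $s$. Let $\mathcal M$ have length at most $L$, and let $f\in[1/L,1]^s$. For rational $f$, the algorithm runs in time polynomial in $L$ and the bit length of $f$. For real $f$, Steps 0, 2, and 3 take time $\mathrm{poly}(L)$, given $\mathrm{poly}(L)$ digits of $f$.*

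*The set $E(\mathcal M,L)$ has volume at most $2^{-L}$. If $f$ lies outside it, then PP$(f)$ is feasible if and only if PPR is feasible. In the feasible case, $|\hat\nu-\nu|\le2^{-L}$, and there is an exactly feasible point $x^*$ with*

$$\|\hat x-x^*\|\le2^{-L},\qquad\phi_0(x^*)\le\nu+2^{-L}.$$

*Proof.* Both $E(\mathcal M,L)$ and PPR have size $\mathrm{poly}(L)$ and a fixed number of variables, which gives the running times. The volume bound comes from Theorem 1.

By (12), each feasible point of PP$(f)$ extends to a feasible point of PPR, and so $\hat\nu\le\nu+\zeta$ when PP$(f)$ is feasible. Conversely, if PPR is feasible, then $\hat x$ is $2\zeta$-feasible for PP$(f)$. Theorem 1 gives a feasible $x^*$ within $2^{-L'}$ of $\hat x$. Consequently,

$$\nu\le\phi_0(x^*)\le\hat\nu+\zeta+2^{-L-1}\le\nu+2\zeta+2^{-L-1}\le\nu+2^{-L}.$$

These inequalities give the remaining assertions. □

Adding the constraint $\phi_0(x)\le\beta_0$ to the model decides exactly whether $\nu\le\beta_0$, outside the exceptional set of the enlarged model. We next describe three consequences of the exponentially small volume.

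COROLLARY 1. *Fix $n$ and $s$. In (a) and (b), let $\mathcal M$ have length at most $L$.*

*(a) (Rational exponents.) For every $q$, the proportion of the vectors in $\{1/q,\dots,q/q\}^s$ that lie in $E(\mathcal M,L)$ is at most $2^{-L}+\mathrm{poly}(L)/q$. If $s=1$, this set contains at most $\mathrm{poly}(L)$ fractions with denominator less than $2^{L/2}$.*

*(b) (Every instance, after a small change of exponents.) Given any rational $f\in[1/L,1]^s$, one can find a rational $f'$ with $\|f-f'\|_\infty\le2^{-L}$ and solve PP$(f')$ in the sense of Theorem 2. The time is polynomial in $L$ and the bit length of $f$.*

*(c) (Every model, for almost every exponent vector.) For Lebesgue almost every $f\in(0,1]^s$, there is an algorithm with access to the digits of $f$ that, for every $L$ and every model of length at most $L$, solves PP$(f)$ in the sense of Theorem 2 in time polynomial in $L$.*

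*Proof.* For (a), write $E=E(\mathcal M,L)$. The cubes $f+(-1/q,0]^s$ attached to the grid points in $E$ are disjoint and lie in $E^{1/q}$. Lemma 1(b) gives the first assertion. If $s=1$, then $E$ consists of at most $\mathrm{poly}(L)$ points and intervals, each of length at most $2^{-L}$. Distinct fractions of the stated kind differ by more than $2^{-L}$, so each of these pieces contains at most one.

For (b), the points of $[1/L,1]^s$ within $2^{-L}$ of $f$ in the maximum norm form a box of volume at least $2^{-sL}$. After removing $E(\mathcal M,sL+1)$, a set of positive volume remains. By (F2), we can find a rational point $f'$ in one of its open cells. Run the algorithm on $f'$ with parameter $sL+1$.

For (c), there are fewer than $2^{L+1}$ models of length at most $L$. The union of their sets $E(\mathcal M,3L)$ has volume at most $2^{1-2L}$. These bounds are summable. By the Borel–Cantelli lemma, almost every $f\in(0,1]^s$ has an integer $L_0\ge1/\min_kf_k$ such that $f$ avoids all these unions for $L\ge L_0$. Run Steps 0, 2, and 3 with parameter $3\max\{L,L_0\}$. □

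## 5. Illustrative example

A main carries a flow $x_3=3$ into two identical parallel pipes, each of capacity $3/2$. The head loss has exponent $1+f$, and the total loss is limited to $10$. With $\Omega=[1,3/2]^2\times[1,3]$, the constraints are

$$x_1+x_2=x_3=3,\qquad x_1^{1+f}=x_2^{1+f},\qquad x_1^{1+f}+x_3^{1+f}\le10.$$

The only candidate is $x=(3/2,3/2,3)$. It is feasible exactly when $f\le f^*$, where

$$(3/2)^{1+f^*}+3^{1+f^*}=10,\qquad f^*\approx0.877. \tag{13}$$

The set $C$ has dimension two, whereas the pencil (2) has three independent rows. Thus the system is degenerate for every $f\le f^*$. An arbitrarily small change in one coefficient of the equation $x_1^{1+f}=x_2^{1+f}$ makes it infeasible. A small change in an exponent $f<f^*$ does not. As Lemma 3 predicts, the persistence is explained by integer relations, here $w_{10}=w_{20}$ and $w_{11}=w_{21}$. Once Step I of Lemma 5 has imposed them, two rows of the pencil coincide and one is discarded.

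For $f$ slightly larger than $f^*$, the problem is infeasible but the candidate has an arbitrarily small violation. Hence the exceptional set must contain a short interval to the right of $f^*$. It cannot be a null set if the tolerance is to be independent of $f$.

A lower bound on the exponents is also necessary. The system $x\le0$, $x^f\ge1/2$ on $[0,1]$ is infeasible for every $f>0$, but $x=2^{-1/f}$ violates it by only $2^{-1/f}$. Without such a bound, every $f\le L^{-c}$ would have to be exceptional in Theorem 1.

## 6. Summary and extensions

For a fixed number of variables and fractional exponents, we have shown that polynomially many digits separate infeasibility from feasibility. This holds for $f\in[1/L,1]^s$ outside a computable set of exponentially small volume, and it requires no regularity of the constraints. For these exponents, exact feasibility and high-precision global optimization take polynomial time, as they do for integer exponents. The polynomials arise from repeated quantifier elimination and have very large degrees, so the algorithm is not proposed for practical use.

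Several questions remain. First, we have not treated every rational exponent. A tolerance polynomial in the length of the whole input would imply $p/q-f^*\ge\exp(-(\log q)^{O(1)})$ for fractions $p/q>f^*$ with large denominators, where $f^*$ is defined by (13). We know of no such estimate. Second, the algorithm locates a feasible point that is nearly optimal, which need not be close to an exact minimizer. Locating a minimizer, or admitting strict inequalities, would need a further separation bound. Third, the lifted dimension grows with $s$, and it is open whether polynomial time is retained when only $n$ is fixed.
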